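# How Much Elimination Makes Manipulation Intractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the elimination rules that are NP-hard for a single voter to manipulate, among all rules that remove a prescribed number of candidates in each round using a non-constant scoring vector. The numbers and vectors may change from round to round in any efficiently computable way. The answer depends on one explicit function of the number of candidates, the *capacity* $H(m)$ of the rule. A manipulation can always be found in time $2^{O(H(m))}$ times a polynomial. The problem is NP-complete if $H(m)\ge m^{\varepsilon}$ for some $\varepsilon>0$. Under the Exponential Time Hypothesis (ETH), it is not NP-hard if $H(m)=m^{o(1)}$. Under randomized ETH and a mild growth condition, our exponent is optimal up to a constant for rules with boundedly many rounds, for geometric schedules, and for truncated scoring rules. In particular, under this hypothesis, manipulating repeated halving by plurality is neither polynomial nor NP-hard.

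## Introduction

Groups that must choose among many options often do so in stages. A hiring committee draws up a longlist and then a shortlist. A runoff election keeps two candidates. Single transferable voting (STV) drops one candidate at a time. Each cut gives a voter a reason to misreport her preferences: by rescuing a weak candidate now, she may spare her favourite a strong opponent later.

By the Gibbard–Satterthwaite theorem, we cannot hope to remove all such opportunities. Bartholdi, Tovey and Trick (1989) proposed making them hard to find instead, and elimination has been one of the most successful ways to do so. A single voter can manipulate any scoring rule greedily. Her problem becomes NP-hard if candidates are eliminated one by one using plurality (Bartholdi and Orlin 1991) or Borda (Narodytska, Walsh and Xia 2011). Davies, Narodytska and Walsh (2012) proved the same for veto and for truncated scoring rules. They also showed, using artificial rules, that elimination does not always help.

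These results do not tell a designer how much elimination is needed. When are two rounds enough? Is it enough to halve the field repeatedly? How does the answer depend on the scoring rule?

We answer these questions for all non-constant scoring vectors and all elimination schedules fixed in advance. In each round, count the ways in which one ballot can split a group of candidates tied at the cut. The capacity of the rule is the sum of the logarithms of these counts. We give an algorithm that is exponential only in the capacity. Conversely, we show that a capacity of $m^\varepsilon$ always yields NP-hardness, whether it comes from one round or is spread over many. Under a standard complexity assumption, this gives a dichotomy for NP-hardness. For three large families we also determine the optimal exponent, assuming randomized ETH and regular growth of the capacity.

## Background

There are $m$ candidates and $n$ unweighted votes, each a linear order. For each $m$, a *scheduled rule* specifies the following, computably in time polynomial in $m$.

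**Schedule:** Numbers $m=m_0>m_1>\dots>m_r=1$. Round $i$, for $0\le i<r$, starts with $m_i$ candidates and eliminates $e_i=m_i-m_{i+1}$ of them.

**Base rules:** For each round $i$, a non-increasing, non-constant rational scoring vector $s^i$ of length $m_i$. We normalize its first entry to 1 and its last to 0.

In round $i$, the votes are restricted to the remaining candidates, and the $e_i$ candidates with the lowest scores leave. Ties are broken by a fixed priority order. Our lower bounds hold for every such order. Rules like Nanson's, where the number eliminated depends on the votes, are not scheduled rules.

The *manipulation problem* gives the votes and a preferred candidate $p$. It asks whether one additional ballot can make $p$ win. It is in NP.

A *step* of round $i$ is a position $t$ with $s^i_t>s^i_{t+1}$. Put
$$u_i(t)=\min(t,m_{i+1}),\qquad l_i(t)=\min(m_i-t,e_i).$$
Suppose $u_i(t)+l_i(t)$ candidates are tied and $u_i(t)$ of them will survive. One ballot can choose which, by ranking them first and the rest of the tied group last. We therefore define
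$$N_i=\max_{\text{steps }t}\binom{u_i(t)+l_i(t)}{u_i(t)},\qquad H(m)=\sum_{i<r}\log N_i .$$
We call $H$ the *capacity*. Logarithms are to base 2.

**Example 1.** A plurality round has $N_i=e_i+1$. A veto round has $N_i=m_{i+1}+1$. A Borda round has $N_i=\binom{m_i}{e_i}$. STV thus has capacity $m-1$. A single Borda round that halves the field contributes about as much. Repeated halving by plurality has capacity only $\Theta(\log^2m)$.

We reduce from 1-in-3-SAT, which asks for an assignment making exactly one literal true in each three-literal clause (Schaefer 1978). A formula has *size* $L$ if it has at most $L$ variables and $L$ clauses. ETH states that 3-SAT requires time exponential in the number of variables. Randomized ETH says the same of bounded-error algorithms. By sparsification (Impagliazzo, Paturi and Zane 2001) and the usual linear reduction, these hypotheses exclude deterministic and randomized $2^{o(L)}$ algorithms for 1-in-3-SAT, respectively.

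## Manipulation

We begin with the algorithm. It is not enough to list the possible sequences of eliminations, since the same ballot has to work in every round.

**Theorem 1.** *For every scheduled rule, manipulation can be decided, and a successful ballot found if one exists, in time $2^{O(H(m))}\mathrm{poly}(n,m)$.*

**Proof:** We guess the sets $E_0,\dots,E_{r-1}$ eliminated in each round, with $E_r=\{p\}$, and some information about scores. We then test the guess by dynamic programming.

*Two counting bounds.* Fix a round $i$ and let $\mu=\min(e_i,m_{i+1})$. Let $a$ be the last step that is at most $m_i/2$, and let $m_i-b$ be the first step beyond $m_i/2$. Set $a$ or $b$ to 0 if there is no such step. All positions other than the first $a$ and the last $b$ carry the same score.

(1) A set of at most $\min(m_i,a+e_i)$ elements has at most $N_i^4$ subsets of size at most $\min(a,\mu)$. The same holds with $b,m_{i+1}$ in place of $a,e_i$.

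For $a>0$, put $x=u_i(a)+l_i(a)$ and $y=\min(u_i(a),l_i(a))=\min(a,\mu)$. If $a\le m_{i+1}$ then $x=a+e_i$, and otherwise $x\ge m_i/2$. So the set has at most $2x$ elements. Since $x\ge2y$, the number of subsets is at most
$$(2\mathrm{e}x/y)^y\le(x/y)^{4y}\le\binom xy^4\le N_i^4.$$
The claim for $b$ is symmetric.

(2) $\prod_{i<r}(e_i+1)\le m2^{H(m)}$.

Indeed, $N_i\ge u_i(t)+l_i(t)\ge\mu+1$. This deals with the rounds where $e_i\le m_{i+1}$. Of the other rounds, the first has $e_i+1\le m$. Each later one has $e_i+1\le m_{j+1}\le N_j$, where $j$ is the previous such round.

*The guesses.* Given $E_0,\dots,E_{i-1}$, rank the remaining candidates without the manipulator. Call the best $m_{i+1}$ the leaders. At most $\mu$ leaders are eliminated, and at most $\mu$ non-leaders survive.

An eliminated leader is either in the last $b$ positions of the ballot or is overtaken by at most $a$ candidates. In the second case it is among the $a$ worst leaders. Similarly, a surviving non-leader is in the first $a$ positions or among the $b$ best non-leaders. By (1), we can list $N_i^{16}$ sets that include every possibility for $E_i$.

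Next we guess the points $\sigma_{i,1}\ge\dots\ge\sigma_{i,e_i}$ that the ballot gives to members of $E_i$ in round $i$. They are determined by which of the first $a$ and last $b$ positions go to the smaller side of the cut. This gives at most $N_i^8$ choices.

Finally, we guess the best member of $E_i$ and the points it receives, in at most $e_i^2$ ways. Its total and priority define a threshold. Survivors must be above this threshold, and members of $E_i$ must not be. By (2), there are $m^22^{O(H(m))}$ guesses overall.

*Testing a guess.* We build the ballot from the top, at first choosing only which class $E_i$ fills each slot. A state $(x_0,\dots,x_r)$ records the number of slots given to each class so far. By (2), there are at most $2m2^{H(m)}$ states. If the next slot goes to $E_i$, its position in round $h\le i$ is $1+x_h+\dots+x_r$.

Say that $c\in E_i$ is *late* at a state if taking the next slot would leave it at or below the threshold of some round $h<i$. A late candidate stays late. Let $\rho(c)$ be the least $j$ for which $\sigma_{i,j}$ points do not lift $c$ above the threshold of round $i$. Put $\rho(c)=\infty$ if there is none, and $\rho(p)=1$. A subset of $E_i$ *fits in $j$ slots* if its members can be given distinct numbers from $\{1,\dots,j\}$, with each $c$ getting at least $\rho(c)$. This can be checked by sorting.

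Reject the guess unless each $E_i$ fits in $|E_i|$ slots. Allow a move that increases $x_i$ when both of the following hold:

- if $i<r$, position $1+x_i+\dots+x_r$ carries $\sigma_{i,x_i+1}$ points in round $i$;
- the members of $E_i$ that are late at this state fit in $x_i$ slots.

We search for a path from the zero state to the full state. A ballot that realizes the guess gives such a path, because late candidates must already have been placed.

Conversely, take such a path. Among the slots of class $i$, those that $c\in E_i$ may occupy form an interval, from $\rho(c)$ to the last slot at which $c$ is not late. The candidates whose intervals end by slot $j'$ fit in $j'$ slots. This follows from the test at slot $j'+1$, or from the initial test if $j'$ is last. Hence no interval is empty, and at most $j'-j+1$ intervals lie inside any range $[j,j']$. For intervals, this is Hall's condition. We can therefore match each class to its slots, and the resulting ballot elects $p$. ■

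## Scores and Matrices

Our lower bounds cannot rely on any particular scoring vector. We first show that all vectors can be made to imitate a linear score.

By a *matrix* we mean an antisymmetric integer matrix $W$, indexed by candidates, with entries bounded by a polynomial in $m$. Whenever we set an entry, the opposite entry is set to its negative. The *value* of $a$ in a set $S$ is
$$\mathrm{val}(a,S)=\sum_{x\in S}W(a,x).$$
A *run* of $W$ is a sequence of eliminations that follows the schedule and never removes a candidate while keeping one of strictly smaller value.

**Lemma 1.** *Let $W$ be a matrix and let $p,z$ be two candidates. Fix disjoint sets of other candidates, called pools, whose sizes are powers of two. In randomized polynomial time we can construct votes such that, with probability at least $0.99$, the following hold for every set $S$ and every normalized scoring vector of length $|S|$.*

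*(a) If $\mathrm{val}(a,S)>\mathrm{val}(b,S)$ for $a,b\in S$, then $a$ scores at least 2 more than $b$.*

*(b) If $S$ contains $p,z$ and all or none of each pool, then members of the same pool with equal values have equal scores.*

**Proof:** Let $B\ge1$ bound the entries, and put $\eta=1/(8Bm^5)$. Let $\mathcal F$ be a list of at least $4m$ orders of the candidates other than $p$. Form $\mathcal F^+$ by inserting $p$ into each order in all $m$ ways.

Call $\mathcal F$ *balanced on $S$* if, for all $c\in S$ and $t\le|S|$, the fraction of $\mathcal F^+$ placing $c$ among the first $t$ members of $S$ is within $\eta$ of $t/|S|$. By Hoeffding's inequality and a union bound, $O(m/\eta^2)$ random orders are balanced on all sets with probability at least $0.99$.

Let $\gamma$ be a permutation that cycles each pool and fixes all other candidates. Its order $Q$ is at most $m$. For each pair with $W(a,x)>0$, choose a permutation $\varphi$ with $\varphi(p)=a$ and $\varphi(z)=x$ that fixes everything outside $\{p,z,a,x\}$. Form the block of votes
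$$\gamma^k\varphi(\pi),\qquad \pi\in\mathcal F^+,\quad 0\le k<Q.$$
In the votes where $k=0$ and $\pi$ has $p$ directly below $z$, exchange the adjacent candidates $x$ and $a$. Take $W(a,x)$ copies of the block. There are at most $Bm^4|\mathcal F|$ votes in all.

A normalized vector is a convex combination of approval vectors. Before the exchanges, balance therefore puts all scores in $S$ within $\eta Bm^4|\mathcal F|$ of a common number.

The exchanges in a block matter only if $a,x\in S$. They then transfer
$$\lambda=\sum_{\pi\in\mathcal F}\bigl(s_{j(\pi)}-s_{j(\pi)+1}\bigr)$$
points from $x$ to $a$, where $j(\pi)$ is the rank of $z$ within $\varphi^{-1}(S)\setminus\{p\}$. By balance, $\lambda$ is within $2\eta|\mathcal F|$ of $|\mathcal F|/(|S|-1)$. So the score of each $a$ equals a common number plus
$$|\mathcal F|\,\mathrm{val}(a,S)/(|S|-1),$$
with error at most $|\mathcal F|/(4m)$. Distinct integer values thus give a score gap of at least $|\mathcal F|/(2m)\ge2$. This proves (a).

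In (b), both $S$ and the profile before the exchanges are invariant under $\gamma$. Members of a pool therefore tie before the exchanges. Also, $\varphi^{-1}(S)=S$ for every block that matters. So $\lambda$ is the same for all these blocks, and each $a$ gains exactly $\lambda\,\mathrm{val}(a,S)$. ■

By (a), the election follows a run whatever the manipulator does. By (b), she decides who survives when the cut passes through a tied pool. The next lemma checks her decisions.

**Lemma 2.** *Fix a round $v$, a set $X$ of candidates and a number $d\le|X|$. Take $J\ge1$ linear inequalities, with polynomially bounded integer coefficients, in the indicator variables of a subset $X'\subseteq X$. Suppose $m_v\ge2(J+d)+2$, and let $R$ consist of $m_v-d$ further candidates, including $p,z$.*

*We can construct a matrix on $R\cup X$ with the following property. A run that starts round $v$ with $R\cup X'$, where $|X'|=d$, elects $p$ if $X'$ satisfies the inequalities. Otherwise it eliminates $p$ in round $v$ or $v+1$.*

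**Proof:** Write inequality $j$ as
$$\lambda_j=b_j+\sum_{x\in X'}a_{jx}>0,$$
with $b_j$ odd and all $a_{jx}$ even. Choose *checkers* $c_1,\dots,c_J$ in $R$.

The matrix is the sum of a fine layer, a tier layer and a cycle layer. Each is scaled by a polynomial factor so that it dominates the layers before it. The tier layer has entries $\tau(a)-\tau(x)$, and so orders candidates by their tier $\tau$. The cycle layer will contribute zero to all values while $R$ is intact.

*Case 1: $e_v>J+d$.* Tier 0 holds $X$, $z$ and $e_v-J-d-1$ dummies. Tier 1 holds $p$ and the checkers. Tier 2 is a set $T$ of $m_{v+1}-1$ dummies. The fine entries are $W(c_j,x)=-a_{jx}$ and $W(c_j,z)=-b_j$. The cycle entries are $W(p,y)=W(y,z)=1$ for $y\in T$, and $W(z,p)=|T|$.

Exactly one member of tier 1 survives round $v$. The value of $c_j$ minus that of $p$ is $-\lambda_j$. Hence the survivor is $p$ exactly when all inequalities hold. In that case only $T\cup\{p\}$ remains, and the cycle layer puts $p$ first in every later round.

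*Case 2: $e_v\le J+d$.* Tier 0 holds $e_v-1$ dummies. Tier 1 holds $z$ and the checkers. Tier 2 is $X$. Tier 3 holds a candidate $g$ and the remaining dummies. Tier 4 is $\{p\}$. The fine entries are $W(c_j,x)=a_{jx}$ and $W(c_j,g)=b_j$. The cycle entries are $W(p,c_j)=W(c_j,g)=1$ and $W(g,z)=W(z,p)=J$.

Exactly one member of tier 1 leaves in round $v$. It is $z$ exactly when all inequalities hold. If a checker leaves, the cycle layer gives $-1$ to $p$, $+1$ to $g$ and 0 to the others. So $p$ leaves in the next round. If $z$ leaves, the cycle layer is from then on non-negative for $p$ and non-positive for everyone else. Since $p$ has the highest tier, it wins. ■

## Encoding a Formula

We now turn capacity into truth assignments. A *menu* for round $i$ is a pool of $f$ groups of $q\ge2$ candidates, where $f$ and $q$ are powers of two. In a *keep* menu, $f$ members survive the round. In a *drop* menu, $f$ members leave. In both cases we call these $f$ members *marked*. We require that, for some step $t$, at most $u_i(t)$ members survive and at most $l_i(t)$ leave.

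If the pool is tied at the cut, one ballot can mark any $f$ members. We label the members of each group with the assignments to its own $\log q$ variables. The *size* of the menu is its number of variables, $f\log q$.

A menu is *short* if it is a keep menu, or if rounds $i,\dots,i+3$ exist and each eliminates at least $fq$ candidates. A short menu has size at most $e_i$.

**Theorem 2.** *Let $L\ge\log m$. Suppose that some round has a menu of size at least $16L$, or that we are given short menus, one per round, of total size $G\ge250L$. Then 1-in-3-SAT for formulas of size $L$ reduces to manipulation with $m$ candidates, in randomized time polynomial in $m$ and with error at most $0.01$.*

**Proof:** We construct a matrix and apply Lemma 1. Surplus variables are ignored.

**One large menu.** Suppose round $i$ has a menu of size at least $16L$. Since $\log q\le L$, we have $m_{i+1}\ge f\ge16$. Keep only $f'$ groups, where $f'\le f/16$ is the least power of two with $f'\log q\ge L$. Let $X$ be this pool, and $d\le m_{i+1}/16$ its number of survivors.

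We impose $f'$ inequalities saying that each group has a marked member. Each group then has exactly one, and the marks define an assignment. The number $n_j$ of true literals in clause $j$ is linear in the marks.

Split the clauses into at most $f'$ batches of at most $\log q$. For each batch, numbering its clauses from 0, impose
$$\sum_j4^jn_j=\sum_j4^j.$$
Since $0\le n_j\le3$, this says that every $n_j$ is 1. We have $J\le3f'$ inequalities with polynomial coefficients, so Lemma 2 applies with $v=i+1$.

Let $E$ be the set of candidates outside $R\cup X$. Since we shrank the pool, $E$ has more members than the rounds before $i$ eliminate. Choose $w\in E$. Add positive entries $W(w,x)$, for $x\in X$, that equalize the values of the pool in $R\cup X\cup\{w\}$. Then add a dominating multiple of the matrix with entries 2 on $R\times E$ and 1 on $X\times E$.

While any of $E$ remains, $E$ lies below $X$, which lies below $R$. Also, $w$ is the best member of $E$. So the rounds before $i$ remove only members of $E\setminus\{w\}$. Round $i$ removes the rest of $E$ and cuts through the tied pool. The manipulator can mark any assignment, and Lemma 2 elects $p$ exactly when the marks give a solution.

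**Many small menus.** Let $\kappa_i$ be the size of the short menu of round $i$. Consider the rounds in order until their sizes total at least $250L$. If one has size at least $16L$, use the previous construction. We may thus suppose that all these sizes are below $16L$.

A ballot that has rescued part of a pool still has those candidates in its top positions. We must record the choice and remove them before the ballot can be used again. To round $i$ we attach an interval $I_i$ of four consecutive phases:

1. *choosing*: round $i$;
2. *recording*: the fewest further rounds that eliminate at least $\kappa_i$ candidates;
3. *locking*: one further round;
4. *clearing*: the fewest further rounds that eliminate at least as many candidates as survived from the pool.

*Selecting intervals.* Apart from the last round of each phase, the rounds of $I_i$ eliminate fewer than $2\kappa_i$ candidates. For a keep menu, this is because only $f\le\kappa_i$ members survive. For a short drop menu, each phase is one round. Since $\kappa_j\le e_j$, we obtain:

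(3) If $K\ge\kappa_i$, the rounds of $I_i$ with size at most $K$ have total size at most $6K$.

Take the shortest prefix of rounds whose total size is at least $12L$. Its total is below $28L$. By (3), the intervals starting in this prefix finish before the running total reaches $124L$. In particular, they exist.

Go through these intervals in decreasing order of $\kappa_i$, and select each one that is disjoint from those already selected. Charge each round $i$ of the prefix to a selected $j$ with $\kappa_j\ge\kappa_i$ and $I_i\cap I_j\ne\emptyset$. The rounds $i\ge j$ charged to $j$ lie in $I_j$. Those with $i<j$ lie in the interval of the earliest of them. By (3), their sizes total at most $12\kappa_j$. The selected menus therefore have $d$ variables in all, with $L\le d<28L$.

Extend each clearing phase but the last up to the next selected interval. Call these intervals *stages*. The rounds before the first of them form an opening stage. The two rounds after the last form two closing stages. Let $v$ be the next round. Then
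$$m_v>G-156L\ge94L.$$
Let $X$ contain one candidate for each of the $2d$ literals. We apply Lemma 2 to $X$, with two inequalities per clause saying that exactly one of its literals remains.

*The candidates.* Each selected stage has its pool $D$ and the literals of its variables. Choosing is to remove the prescribed number $l$ of members of $D$. Recording is to remove one literal of each variable. Clearing is to remove the rest of $D$. Every phase, and every opening or closing stage, gets its own dummies to make up the number it eliminates. Together with $R$, this accounts for all $m$ candidates.

Within a selected stage, let $M$ consist of the literals and recording dummies. Let $k$ be the number that recording eliminates, and let $Y$ be the locking dummies. Put $\theta(a)=1$ for a positive literal, and $\theta(a)=-1$ for the rest of $M$.

For a keep menu, a literal $a$ and a member $x$ of its variable's group, put $\epsilon(a,x)=-1$ if the label of $x$ makes $a$ true, and $+1$ otherwise. Reverse these signs for a drop menu. For all other $a\in M$ and $x\in D$, put $\epsilon(a,x)=0$.

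*The values.* Let $\Omega=100m$. Write $A^-$ for the members of a set $A$ that have been eliminated. We want the following values.

| Candidate | Value |
|---|---|
| opening or closing dummy | $0$ |
| choosing dummy | $-1$ |
| clearing dummy | $1$ |
| $x\in D$ | $\sum_{a\in M^-}(\Omega-2\epsilon(a,x))$ |
| $a\in M$ | $\Omega l-4m+\theta(a)-\sum_{x\in D^-}(\Omega-2\epsilon(a,x))+\Omega^2\lvert Y^-\rvert$ |
| $y\in Y$ | $\Omega^2(k-\lvert M^-\rvert-\tfrac12)$ |
| member of $R$ | $\Omega^3$ |

We make three adjustments:

- Each member of a stage gets $\Omega^3$ for every non-literal of an earlier stage that is still present.
- Every value is lowered by $\Omega^4$. We ignore this shift when comparing values.
- Candidate $p$ gains $\Omega^5$ once a fixed member $w$ of the first closing stage has left.

One member $o$ of the second closing stage is exempt from all these prescriptions. Every other value has the form $\beta(a)+\sum_{x\notin S}\Delta(a,x)$. The terms in the table make $\Delta$ antisymmetric. For the first and third adjustments, we add the opposite terms that antisymmetry requires. These act only if a candidate leaves before a non-literal of an earlier stage, or if $p$ leaves before $w$. The induction below shows that neither happens.

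Now put $W(a,x)=-\Delta(a,x)$ for $a,x\neq o$, and $W(a,o)=\beta(a)+\sum_x\Delta(a,x)$. This gives the desired values while $o$ is present. Values always sum to zero. Hence $o$ has the highest value until $w$ leaves, and the lowest afterwards.

*The runs.* We show by induction that each stage does what was intended. During a stage, all members of $R$, of later stages, and of the surviving earlier literals have values above $2m\Omega$, and $o$ is safe until its own stage. So the opening and closing stages remove their own dummies. Consider a selected stage.

**Phase 1. Choosing.** The choosing dummies have value $-1$, the pool has value 0, and everyone else is higher. So these dummies and $l$ members of $D$ leave.

**Phase 2. Recording.** A member $a$ of $M$ now has value $-4m+\delta(a)<0$, where
$$\delta(a)=\theta(a)+2\sum_{x\in D^-}\epsilon(a,x).$$
Candidates outside $M$ have non-negative values until $k$ members of $M$ have left. The number $\delta(a)$ is odd, is opposite for complementary literals, and is $-1$ for dummies. So exactly $k$ members have $\delta(a)<0$, and these leave. If each group has one marked member, the sum in $\delta(a)$ is $+1$ for true literals and $-1$ for false ones. The true literals then survive.

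**Phase 3. Locking.** The members of $Y$ have value $-\Omega^2/2$, and they leave. The surviving literals now stay above $2m\Omega$.

**Phase 4. Clearing.** The rest of $D$ and the clearing dummies have values at most $2m\Omega$, and they leave.

This matrix vanishes on pairs within $R\cup X$. Multiply it by a dominating polynomial and add the matrix of Lemma 2. The strict comparisons above are preserved, as are the ties within pools. Every run reaches round $v$ with $R$ and one literal of each variable. Thus $p$ can win only if the formula has a solution.

Conversely, take a solution and mark the corresponding members of each pool. The manipulator ranks the intended survivors of the pools from the top downwards, in order of stage. She ranks the intended losers from the bottom upwards, in order of stage. At each choosing round, earlier pools are gone and all other pools are intact. So Lemma 1(b) applies, and the current pool occupies the two ends of her ballot. She marks the intended members, and $p$ wins. ■

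## The Dichotomy

For NP-hardness we can afford far more candidates than variables. This lets us remove the randomness. To allow for irregular rules, put $H^*(m)=\max_{m'\le m}H(m')$.

**Theorem 3.** *If a scheduled rule has $H^*(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$, then manipulation is NP-complete. Otherwise it is not NP-hard, unless for every $\delta>0$, 3-SAT can be solved in time $2^{\ell^\delta}$ on infinitely many input lengths $\ell$. If $H(m)=m^{o(1)}$, NP-hardness would contradict ETH.*

**Proof:** For the negative claims, suppose a reduction from 3-SAT runs in time $\ell^c$. Whenever $H^*(m)<m^\varepsilon$, Theorem 1 solves inputs of length $\ell=\lfloor m^{1/c}\rfloor$ in time $2^{O(\ell^{c\varepsilon})}$. Both claims follow.

For hardness, take a formula of large size $L$. Find $m\le L^{O(1)}$ with $H(m)\ge L^5$. In each round, use the largest keep menu with $q=2$. Since $\binom{u+l}{u}\le m^{\min(u,l)}$, these have total size
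$$G\ge H(m)/(2\log m)\ge3L^4.$$
Follow the second part of the proof of Theorem 2. If it uses one large menu, in round $i$, then $m_v$ is at least both $\kappa_i$ and $\sum_{j>i}\kappa_j$. In either case, $m_v\ge(G-250L)/2$. It remains to construct the list $\mathcal F$ of Lemma 1 deterministically.

*The sets that matter.* Let $U$ consist of the pools, literals and checkers. Then $|U|=O(L)$. Give the candidates outside $U$ distinct numbers $\iota(a)\in\{1,\dots,m\}$, and put $\iota=0$ on $U$. Multiply the matrix by $4m^2$ and add $\iota(a)-\iota(x)$ to each entry. Strict comparisons and pool ties are unchanged. Dummies that had identical rows now leave in a fixed order.

Consider a set $S$ that occurs in a run while $p$ remains. Up to round $v$, the set $S\setminus U$ is determined by the round and the number of dummies left in the current phase or stage. Afterwards it is determined by a constant number of counts. So we can list polynomially many possibilities for $S\setminus U$.

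Moreover, if $S$ meets $U$ then $|S\setminus U|\ge m_v-O(L)$. This is clear up to round $v$. In Case 1 of Lemma 2, no member of $U$ survives together with $p$. In Case 2, round $v$ removes only $O(L)$ candidates. If the inequalities hold, the members of $U$ then stay below the tier 3 dummies other than $g$. If they fail, $p$ leaves in the next round.

Lemma 1 uses balance only on the sets $(\gamma^k\varphi)^{-1}(S)$, with or without $p$. Here $\gamma$ moves only members of $U$, and $\varphi$ moves at most four candidates. We therefore need balance only on sets $K\cup T$ of the following kind: $K$ comes from a polynomial list of sets disjoint from $U$, we have $T\subseteq U$, and either $|T|\le4$ or $|K|\ge L^4$.

*Orders from keys.* Let $P$ be a prime, polynomial in $m$ and much larger than $m^2/\eta$. Give each candidate other than $p$ a key $h(c)\in\{1,\dots,P\}$. Sort by key, breaking ties in a fixed way. Independent uniform keys give an order within $m^2/P$ of uniform in total variation.

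Suppose $p$ is inserted directly below $y$. The rank of $c\ne p$ in $K\cup T$ depends only on how many members precede $c$ in the key order and on whether $y$ precedes $c$. The rank of $p$ depends only on how many members precede $y$. It thus suffices to preserve, to any required inverse polynomial accuracy, the probabilities of the events
$$h(c)=\alpha,\quad h(y)=\beta,\quad Z+Z'\le t, \tag{4}$$
for distinct $c,y\ne p$. Here $Z$ and $Z'$ count the members of $K$ and of $T$, other than $p,c,y$, that precede $c$. We may ignore $\alpha\in\{1,P\}$, at a total cost of $O(1/P)$.

*Keys inside $U$.* Fix a constant $k\ge4$. Take these keys from a random polynomial of degree at most $k+1$ modulo $P$. There are $P^{k+2}$ choices. Conditional on $h(c)$ and $h(y)$, the other keys in $U$ are $k$-wise independent. If $|T|\le4$, the probability of (4) is unchanged.

Otherwise, suppose $2\le\alpha\le(P+1)/2$. The other half is symmetric, on counting the candidates that follow $c$. Put $\xi=\alpha/P$. Each counted candidate precedes $c$ with probability between $\xi/2$ and $\xi$. So $Z$ has variance $\sigma^2\ge|K|\xi/8$.

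Let $g(j)=\Pr[Z+j\le t]$, and let $\nabla$ denote the forward difference. Newton's formula gives
$$\Bigl|g(Z')-\sum_{j<k}\binom{Z'}j\nabla^jg(0)\Bigr|\le\binom{Z'}k\max|\nabla^kg|.$$
For $j\le k$, the expectation of $\binom{Z'}j$ is the same as under full independence. For $j=k$, it is at most $(|U|\xi)^k$.

As $Z$ is a sum of independent indicators, its characteristic function has modulus at most $\exp(-2\sigma^2\omega^2/\pi^2)$ on $[-\pi,\pi]$. Also, $\nabla^kg$ is, up to sign, a $(k-1)$st difference of the mass function of $Z$. Fourier inversion gives
$$\max|\nabla^kg|\le\frac1{2\pi}\int_{-\pi}^{\pi}|\omega|^{k-1}\mathrm{e}^{-2\sigma^2\omega^2/\pi^2}\,d\omega=O(\sigma^{-k}).$$
The probability of (4) therefore changes by $O((|U|\xi/\sigma)^k)=O(L^{-k})$. Since $m$ and $P$ are polynomial in $L$, a constant $k$ suffices.

*Keys outside $U$.* Once the keys in $U$ are fixed, (4) is a disjoint union of at most $m$ events about the other keys. Each specifies $Z$, and those of $h(c),h(y)$ that are not yet fixed. There are polynomially many such events $A$ in all, as they do not depend on $T$. Their probabilities, given any partial assignment of keys, can be computed by dynamic programming.

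We build a list of key assignments one entry at a time. Let $\delta_A$ be the number of occurrences of $A$ so far, minus its expected number. By the method of conditional expectations, choose the next entry so that
$$\sum_A\delta_A(\mathbf 1_A-\Pr[A])\le0.$$
Each entry then increases $\sum_A\delta_A^2$ by at most the number of events. After polynomially many entries, all frequencies have the required accuracy.

The product of this list with the $P^{k+2}$ choices on $U$ gives $\mathcal F$. By induction on rounds, the election follows a run for as long as $p$ remains. The reduction is therefore correct. ■

## Few Rounds, Halving and Truncated Rules

For an arbitrary rule, menus with $q=2$ encode formulas of size proportional to $H(m)/\log m$. This leaves a factor of $\log m$ between the exponents in our upper and lower bounds. We close this gap for three families.

**Theorem 4.** *Suppose a scheduled rule satisfies one of the following:*

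1. *The number of rounds is bounded.*
2. *The schedule is geometric: $\delta\le m_{i+1}/m_i\le1-\delta$ for some fixed $\delta>0$.*
3. *The vectors are truncated: for some fixed $k$, they vanish after position $k$.*

*If $H(m)=O(\log m)$, manipulation is polynomial. If $H(m)/\log m\to\infty$ and $H(m+1)=O(H(m))$, then under randomized ETH it cannot be decided in time $2^{o(H(m))}\mathrm{poly}(n,m)$.*

**Proof:** The first claim is Theorem 1. For the second, take a step attaining $N_i$, and write $u,l$ for $u_i(t),l_i(t)$. Put $x=u+l$ and $y=\min(u,l)$. Let $f$ and $q$ be the largest powers of two that are at most $y$ and $x/y$, respectively. These define a keep menu if $u\le l$, and a drop menu otherwise. Its size is at least
$$\tfrac14y\log(x/y)\ge\tfrac1{10}\log N_i.$$

In family 1, some round thus has a menu of size at least $H(m)/(10r)$.

In family 2, suppose $m_i\ge2\delta^{-4}$. Rounds $i,\dots,i+3$ then exist, and each eliminates at least $\delta^4m_i$ candidates. A bounded number of halvings of $f$ or $q$ makes the menu short. Each halving loses at most half its size. If $m_i<2\delta^{-4}$, then $\log N_i$ is bounded and we use the keep menu with $f=1$ and $q=2$.

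In family 3, $u\le k$ and so $N_i\le(l+1)^k$. The largest keep menu with $f=1$ has size at least $\frac12\log(l+1)\ge(\log N_i)/(2k)$.

In every case there is a constant $c>0$ such that Theorem 2 applies whenever $\log m\le L\le cH(m)$. Given $L$, take the least $m$ with $cH(m)\ge L$. The growth conditions give $H(m)=O(L)$ and $m=2^{o(L)}$. An algorithm with the stated running time would solve 1-in-3-SAT in randomized time $2^{o(L)}$. ■

**Example 2.** In the table, $k=k(m)$ satisfies $k(m+1)=O(k(m))$. Polynomial factors are omitted, and lower bounds on time assume randomized ETH.

| Rule | Capacity | Manipulation |
|---|---|---|
| Boundedly many plurality or veto rounds | $O(\log m)$ | polynomial |
| $k$ rounds of STV, then plurality | $k+O(\log m)$ | polynomial if $k=O(\log m)$; $2^{\Theta(k)}$ if $k/\log m\to\infty$ |
| Borda shortlist of $k\le\sqrt m$, then one final round | $\Theta(k\log m)$ | polynomial if $k$ is bounded; $m^{\Theta(k)}$ if $k\to\infty$ |
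| Repeated halving by plurality or veto | $\Theta(\log^2m)$ | $m^{\Theta(\log m)}$ |
| One Borda halving, then one final round | $\Theta(m)$ | NP-complete; $2^{\Theta(m)}$ |
| Any vectors, at least $m^\varepsilon$ rounds | at least $m^\varepsilon$ | NP-complete |

Under randomized ETH, the fourth row is a natural voting problem in NP that is neither polynomial nor NP-hard.

## Sequential Rules

Davies, Narodytska and Walsh (2012) showed that a manipulator can gain by changing her ballot between rounds. We show that this freedom leaves the classification unchanged, provided the other voters keep their ballots. Our hard instances also resist large coalitions.

**Theorem 5.** *Theorems 1, 3 and 4 also hold for a manipulator who may vote afresh in each round. Moreover, under the hardness condition of Theorem 3 and for every $\zeta>0$, it is NP-hard to distinguish the following cases:*

- *one additional fixed ballot can elect $p$;*
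- *$n^{1-\zeta}$ additional voters cannot elect $p$, even by voting afresh in each round.*

**Proof:** For the algorithm, guess the eliminated sets and thresholds as before. Each round is now a separate matching problem between candidates and positions.

For the lower bounds, the election follows a run even if the ballot changes. No run elects $p$ when the formula has no solution.

Finally, suppose the construction has $n_0$ votes. Repeat each of them $B=n_0^{\lceil1/\zeta\rceil}$ times. Exact ties are preserved, so the same single ballot succeeds on satisfiable formulas. The gap in Lemma 1(a) becomes $2B>n^{1-\zeta}$. The election therefore follows a run, for as long as $p$ remains, however the coalition votes. ■

## Other Related Work

The closest earlier study of elimination schedules is by Elkind and Lipmaa (2005). Building on the prerounds of Conitzer and Sandholm (2003), they run one rule for a number of steps and then switch to another. They prove hardness for particular hybrids, including some that begin with STV steps or a Borda cut. They also observe that a plurality cut often leaves manipulation easy. Capacity explains this contrast for scoring rules.

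Narodytska and Walsh (2012) and Fitzsimmons, Hemaspaandra and Hemaspaandra (2013) study two-stage rules in which the winners of the first stage go forward. The latter obtain single-voter hardness for half-approval with a runoff. Hemaspaandra and Hemaspaandra (2007) give a dichotomy for weighted coalitions under one-round scoring rules. Conitzer, Sandholm and Lang (2007) give a single-exponential algorithm for manipulating STV. Hillebrand et al. (2026) prove $n^{1-\zeta}$ inapproximability for bribery and the margin of victory under STV. Theorem 5 gives a gap of that size, for added voters, for every rule on the hard side of our dichotomy.

Several of our tools have precedents. Recording a manipulator's choice in a second pair of candidates goes back to Bartholdi and Orlin (1991), and is also used by Davies, Narodytska and Walsh (2012). Lemma 1 uses adjacent exchanges in the manner of McGarvey (1953). It can be seen as an approximate, polynomial-size version of the profiles on which positional rules agree (Saari 2000). Balance strengthens approximate min-wise independence (Broder et al. 2000), which Indyk (2001) obtained from limited independence. Packing groups of variables and clauses into numbers follows Pătraşcu and Williams (2010). The selection of intervals is a Vitali covering argument.

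## Conclusions

We have shown that one explicit quantity governs single-voter manipulation of scheduled elimination rules. Manipulation takes time at most exponential in the capacity, and is NP-complete once the capacity grows like a power of the number of candidates. For bounded-round, geometric and truncated rules of regular growth, the exponent is optimal under randomized ETH.

We draw three lessons. First, the number of rounds alone is a poor guide. Two Borda rounds can give NP-hardness, whereas under ETH logarithmically many plurality rounds cannot. Second, shortening STV by removing a fixed fraction of the candidates in each round reduces manipulation to quasi-polynomial time. Third, letting the manipulator vote again does not move the boundary of NP-hardness.

Some questions remain. Outside our three families, the exponents in our bounds can differ by a factor of $\log m$. We have not treated rules that eliminate all candidates below the mean score. Finally, our results concern the worst case, and it would be useful to know how much of a rule's capacity a voter can use in a typical election.

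## References

Bartholdi, J., and Orlin, J. 1991. Single transferable vote resists strategic voting. *Social Choice and Welfare* 8.

Bartholdi, J.; Tovey, C.; and Trick, M. 1989. The computational difficulty of manipulating an election. *Social Choice and Welfare* 6.

Broder, A.; Charikar, M.; Frieze, A.; and Mitzenmacher, M. 2000. Min-wise independent permutations. *JCSS* 60.

Conitzer, V., and Sandholm, T. 2003. Universal voting protocol tweaks to make manipulation hard. In *IJCAI*.

Conitzer, V.; Sandholm, T.; and Lang, J. 2007. When are elections with few candidates hard to manipulate? *JACM* 54.

Davies, J.; Narodytska, N.; and Walsh, T. 2012. Eliminating the weakest link: Making manipulation intractable? In *AAAI*. arXiv:1204.3918.

Elkind, E., and Lipmaa, H. 2005. Hybrid voting protocols and hardness of manipulation. In *ISAAC*.

Fitzsimmons, Z.; Hemaspaandra, E.; and Hemaspaandra, L. 2013. X THEN X: Manipulation of same-system runoff elections. arXiv:1301.6118.

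Hemaspaandra, E., and Hemaspaandra, L. 2007. Dichotomy for voting systems. *JCSS* 73.

Hillebrand, Q.; Manurangsi, P.; Suppakitpaisarn, V.; and Vajanopath, P. 2026. Decisive margins in differentially private voting. arXiv:2608.18772.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *JCSS* 63.

Indyk, P. 2001. A small approximately min-wise independent family of hash functions. *Journal of Algorithms* 38.

McGarvey, D. 1953. A theorem on the construction of voting paradoxes. *Econometrica* 21.

Narodytska, N., and Walsh, T. 2012. Manipulating two stage voting rules. In *COMSOC*.

Narodytska, N.; Walsh, T.; and Xia, L. 2011. Manipulation of Nanson's and Baldwin's rules. In *AAAI*.

Pătraşcu, M., and Williams, R. 2010. On the possibility of faster SAT algorithms. In *SODA*.

Saari, D. 2000. Mathematical structure of voting paradoxes II: Positional voting. *Economic Theory* 15.

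Schaefer, T. 1978. The complexity of satisfiability problems. In *STOC*.
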